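# Right-sizing under operating rules: a near-unanimity dichotomy for polynomial horizons

Claude

*Autonomous unpublished manuscript*

***Abstract*—The power states of the machines in a data center are tied together by rules on dependencies, replication and exclusion, and these rules change over time. This paper determines which kinds of rules allow nearly optimal online right-sizing. We consider $n$ units with states in an arbitrary fixed finite set, a uniform switching cost, and any family of rules that contains equality, can fix the state of a unit, and is closed under conjunction and projection. Hard rules may involve any number of units, and soft rules a bounded number. For horizons polynomial in $n$ and an oblivious adversary, we prove a dichotomy. If the family is preserved by a near-unanimity operation, then a lazy randomized algorithm is $\exp(O(\sqrt{\log n\log\log n}))$-competitive. Otherwise every randomized algorithm has competitive ratio $\Omega(\sqrt{n/\log n})$.**

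## I. Introduction

Lin, Wierman, Andrew and Thereska [1] showed that the number of active servers in a data center can be chosen online at no more than three times the optimal cost. Their algorithm, Lazy Capacity Provisioning (LCP), solves an offline problem on the history, derives bounds from it, and moves only when the bounds force it to. They left two matters open. LCP has no natural analogue when the decision is a vector, and their model omits the availability guarantees that a real system must keep.

These matters are connected. An availability guarantee restricts *which* machines may sleep, so the decision becomes a discrete vector subject to rules: a front end needs its back end, one of three replicas must be awake, two machines must not both run at full speed. Such rules are not convex. The general theory of metrical task systems gives only a ratio of $O(n^2)$ for $n$ units [2].

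Our goal is to find exactly which rules permit a much smaller ratio. The answer is a classical algebraic condition. There must be a way of merging several feasible configurations, unit by unit, that preserves feasibility and always overrules a lone dissenter. Such a merge is called a *near-unanimity operation*.

There are three contributions. First, we show that without such an operation the competitive ratio is polynomial in $n$, even over $n$ timeslots (Section III).

Second, we construct a regularized semidefinite relaxation of the offline problem whose solution changes slowly, at every scale, as the history grows (Section IV).

Third, we turn this solution into an online algorithm, *Lazy Rule Provisioning* (LRP). Over polynomial horizons it is $n^{o(1)}$-competitive for every near-unanimity operation on every finite state set (Section V). The main step is a rounding scheme that needs no information about the operation beyond its defining identity.

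## II. Model formulation

### A. General model

There are $n$ units, each with a state in a finite set $D$ of size $q\ge2$. An instance has a horizon $T$, an initial configuration $x_0\in D^n$ and operating costs $g_1,\dots,g_T$. The problem is

$$\text{minimize}\quad \sum_{t=1}^T g_t(x_t)+\beta\sum_{t=1}^T\big|\{i: x_{t,i}\ne x_{t-1,i}\}\big|\quad\text{over } x_t\in D^n. \tag{1}$$

We scale costs so that $\beta=1$, and write $OPT$ for the optimal value.

A *rule* $(S,R,w)$ consists of a tuple $S$ of units, a relation $R\subseteq D^{|S|}$ and a penalty $w\in[0,\infty]$. A configuration $x$ violates it if $x_S\notin R$. The rule is *hard* if $w=\infty$ and *soft* otherwise. Each slot has its own finite list of rules, and $g_t(x)$ is the total penalty of those that $x$ violates. No $g_t$ is identically $\infty$.

An online algorithm knows $n$ and $T$, and chooses $x_t$ after seeing the rules of slot $t$. It is *$c$-competitive* if its expected cost is at most $c\cdot OPT$ on every instance fixed in advance.

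A *rule family* $\mathcal R$ is a set of relations on $D$ that contains equality and all singletons $\{a\}$, and is closed under definitions using conjunction and existential quantification. Every collection of basic rules generates one. In an *$\mathcal R$-instance* all relations come from $\mathcal R$, and soft rules have arity at most a fixed constant $r$. Hard rules may have any arity.

For $k\ge2$, an operation $f:D^{k+1}\to D$ is a *near-unanimity (NU) operation* if it returns $a$ whenever at least $k$ of its arguments equal $a$. It *preserves* $R$ if applying it coordinatewise to $k+1$ tuples of $R$ gives a tuple of $R$. If it preserves the basic rules, it preserves the family they generate. We write $\langle P\rangle$ for the closure of a set $P$ under $f$.

### B. Special cases

*1) Example 1: Dependencies and replication.* Let $D=\{\text{off},\text{on}\}$. The rules are "if $i$ is on then $i'$ is on" and "one of these $k$ replicas is on". They are preserved by the operation that returns "on" when at least two of its $k+1$ arguments are on.

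*2) Example 2: Ordered power states.* Let $D=\{0,\dots,q-1\}$, with rules $ax_i+bx_{i'}\ge c$ for coefficients of either sign. These express joint capacity requirements and shared power budgets. The median of three preserves them.

*3) Example 3: Roles.* Let $D$ be a set of roles, with rules $x_{i'}=\pi(x_i)$ for permutations $\pi$, and rules "$x_i=a$ or $x_{i'}=b$". They are preserved by the ternary operation that returns a repeated argument if there is one, and the first argument otherwise.

Each of these operations preserves all subsets of $D$, so arbitrary time-varying energy costs for single units can be added.

## III. Rules without near-unanimity

We first show that the algebraic condition is necessary.

**Theorem 1.** *If no NU operation preserves the rule family $\mathcal R$, then every randomized online algorithm has competitive ratio $\Omega(\sqrt{n/\log n})$ on $\mathcal R$-instances with $T\le n$ and only hard rules.*

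Theorem 1 is proven in Appendix A. Known results in universal algebra show that such a family expresses either linear equations or covering rules of unbounded length. In both cases the adversary can reveal a hidden codeword gradually, and each revelation forces a large reconfiguration. The instances use derived rules of large arity, whose descriptions may be long.

## IV. A stable offline relaxation

From now on, except in Appendix A, fix an NU operation $f$ of arity $k+1$ that preserves $\mathcal R$. A relation preserved by $f$ is the conjunction of its projections onto at most $k$ coordinates [3]. We may therefore take $r\ge k$ and, after splitting hard rules and padding, assume that every rule has arity exactly $r$. In every slot we add the trivial rule $((i,\dots,i),D^r,0)$ for each unit $i$.

Constants may depend on $q$, $k$ and $r$. Let $N$ be the maximum of $n$, $T$ and a sufficiently large constant, and put

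$$\rho=\exp\sqrt{\ln N\,\ln\ln N},\qquad \delta_j=\rho^{-j},\qquad L=\lceil 5\ln N/\ln\rho\rceil .$$

An *event* is a pair $e=(i,A)$ with $A\subseteq D$, read as "$x_i\in A$". Let $E$ be the set of events. A *frame* $v$ assigns a unit vector $v_e$ to each event. Fix a unit vector $o$, and let $d(u,u')=\|u-u'\|^2/4$. A frame defines

$$m(e)=d(v_e,o),\qquad d(e,e')=d(v_e,v_{e'}).$$

The distance between two frames is $d(v,v')=\sum_e d(v_e,v'_e)$. The frame of a configuration gives $-o$ to true events and $o$ to false ones. Let $p_0$ be the frame of $x_0$.

A distribution $\nu$ on $D^r$ *fits* a frame on $S=(i_1,\dots,i_r)$ if, reading $(i_h,A)$ as $\{\xi:\xi_h\in A\}$, the function $m$ gives the probabilities of these events and $d$ gives the probabilities of their symmetric differences.

At slot $t\ge0$ we choose frames $p_1,\dots,p_t,v^1,\dots,v^J$. For each rule of each slot $s\le t$ we also choose a distribution $\nu$ that fits $p_s$ on the rule's units. We require $d$ to satisfy the triangle inequality on all the vectors, including $\pm o$. With $v^0=p_t$, we minimize

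$$\sum_{\text{rules}} w\,(1-\nu(R))+\kappa J\sum_{s=1}^t d(p_{s-1},p_s)+\kappa\sum_{h=0}^{J-1}(J-h)\,d(v^h,v^{h+1})+\Phi+\sum_{j=1}^L\Psi_j, \tag{2}$$

where $\infty\cdot0=0$. The first two terms relax (1). The frames $v^h$ are imaginary further moves at decreasing prices.

To define $\Phi$, let $X$ be the Gram matrix of the *pieces* $v^h_e-v^{h+1}_e$ for $e\in E$ and $1\le h\le J$, where $v^{J+1}_e=0$. Then

$$\Phi=\operatorname{Tr}\theta(X),\qquad \theta(x)=(x+\varsigma)\ln(1+x/\varsigma)-x .$$

The terms $\Psi_j$ use the functions $m$ and $d$ of the frame $v^1$:

$$\Psi_j=\max_{P}\sum_{e,e'}P_{ee'}\Big[h_j\big(m(e)-m(e')\big)-d(e,e')-W_j\ln P_{ee'}\Big].$$

Here $P$ ranges over doubly stochastic matrices, and $h_j(x)=\big((x^2+\omega_j^2)^{1/2}-\omega_j\big)/2$. The parameters are

$$J=\lceil\log_2(8/\delta_L)\rceil,\quad \varsigma=\delta_L/J,\quad \kappa_0=\ln(1+4|E|J/\varsigma),\quad \kappa=12\kappa_0+3L,$$
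$$W_j=80L\delta_{j-1},\qquad \omega_j=2W_j(1+\ln(2|E|)).$$

Problem (2) is convex in the distributions and the Gram matrix of the vectors, and its minimum $F_t$ is attained. Fix a minimizer for each $t$. Let $m_t,d_t$ be the functions of its frame $v^1$, and let $\hat g_t$ be its relaxed cost for the rules of slot $t$. From now on, $p_t$ and the distributions of slot $t$ refer to this minimizer. Put $F=F_T-F_0$ and

$$\varphi_{j,t}(e,e')=\min\{W_j,\ 2d_t(e,e')+m_t(e)-m_t(e')\}.$$

**Theorem 2.** *The sequence $F_t$ is nondecreasing, and the following hold.*

*(i) $\sum_t\hat g_t\le F\le O(\log^2N)\cdot OPT$.*

*(ii) In each slot, the vectors of any event in $p_t$ and in $v^1$ are at $d$-distance at most $\delta_L/4$.*

*(iii) The minimizer at slot $t$ determines vectors $u_e(t)\in\mathbb R^{|E|J}$ with $\|u_e(t)-u_{e'}(t)\|^2=4d_t(e,e')+2\delta_L$ for $e\neq e'$. For all $s<t$,*
$$\sum_e\|u_e(t)-u_e(s)\|^2\le J(F_t-F_s).$$

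*(iv) For all $s<t$, all $j$, and every collection of disjoint ordered pairs of events,*
$$\sum_{(e,e')}\big(\varphi_{j,t}(e,e')-\varphi_{j,s}(e,e')\big)^2\le O(W_j\log N)(F_t-F_s).$$

Theorem 2 is proven in Appendix B. It bounds only *squared* changes, so an algorithm that followed the relaxation exactly might move too much. However, the bounds hold between any two slots, and this is what a lazy algorithm needs.

## V. Lazy rule provisioning

LRP maintains a slowly changing score for each event. It then reads the state of each unit from that unit's own scores, using fixed tables.

### A. Lazy scores

Let $\lambda_C(e,e')=m_t(e)-m_t(e')+C\,d_t(e,e')$. Call $y\in\mathbb R^E$ *$(C,\eta)$-smooth* in slot $t$ if
$$y(e)-y(e')\le\lambda_C(e,e')+\eta\quad\text{for all } e,e'.$$

Put $b=3/(8L)$. At level $j\in\{1,\dots,L\}$, write $\lambda=\lambda_{(2j-1)b}$ and $R_j=W_j/10$. The level stores bounds $\ell(e,e')$ for $e\neq e'$ and keeps

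$$\ell\ge\lambda+\delta_j\ \text{ for all pairs},\qquad \ell\le\lambda+2\delta_j\ \text{ for pairs with } d_t\le R_j. \tag{3}$$

To *refresh* an event, reset every bound involving it: to $\lambda+1.5\delta_j$ if the pair has $d_t\le3R_j$, and to $\infty$ otherwise. All events are refreshed in slot 0. Afterwards, while some pair violates (3), both its events are refreshed. Let $\Pi_j$ be Euclidean projection onto $\{y: y(e)-y(e')\le\ell(e,e')\text{ for all }e\ne e'\}$.

**Lemma 1.** *If $y$ is $((2j-2)b,3\delta_{j-1})$-smooth, then $\Pi_jy$ is $((2j-1)b,2\delta_j)$-smooth and $\|\Pi_jy-y\|_\infty\le3\delta_{j-1}$. If such an input is given in every slot, the total $\ell_1$ movement of the outputs exceeds that of the inputs by at most $\rho^{O(1)}F$.*

We add noise to break ties between the states of a unit. At level $j$, keep a copy $\tilde u^j_e$ of $u_e(t)$, and update it only when its error exceeds $\sqrt{\delta_j}$. Let $M=\lceil30\ln N\rceil$. For $j\le L$ and $c\le M$, draw once a standard Gaussian vector $G_{j,c}$ and a uniform $\alpha_{j,c}\in[0,1]$. With $\chi$ denoting distance to the nearest integer, define in each slot

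$$\zeta^{j,c}(e)=\delta_{j-1}\,\chi\Big(\alpha_{j,c}+\langle G_{j,c},\tilde u^j_e\rangle/\sqrt{\delta_{j-3}}\Big),$$
$$\bar y=\Pi_L\cdots\Pi_1(0),\qquad \psi^{j,c}=\Pi_L\cdots\Pi_{j+1}\big(\Pi_j\cdots\Pi_1(0)+\zeta^{j,c}\big)-\bar y .$$

Also draw once independent uniform numbers $\eta_{j,c}\in[0,1]$ for $0\le c\le M$. The *scores* are

$$y=\bar y+\sum_{j=1}^L\Big(\delta_{j-1}\eta_{j,0}+\frac1{LM}\sum_{c=1}^M\eta_{j,c}\psi^{j,c}\Big). \tag{4}$$

Write $y_i(A)=y(i,A)$. The noise is *good* in slot $t$ if, for all $j,e,e'$:

- $|\zeta^{j,c}(e)-\zeta^{j,c}(e')|\le b\,d_t(e,e')+\delta_j$ for every $c$; and
- if $d_t(e,e')\ge\delta_{j-3}/2$, then this difference is at least $\delta_{j-1}/10$ for some $c$.

Goodness does not depend on the $\eta_{j,c}$.

**Lemma 2.** *With probability at least $1-N^{-4}$ the noise is good in all slots. In a slot with good noise, $y$ is $(3/4,3\delta_L)$-smooth, $\|y\|_\infty\le6$, $\|\psi^{j,c}\|_\infty\le\delta_{j-1}/2$ and $\|\psi^{j,c}-\zeta^{j,c}\|_\infty\le8\delta_j$. If the noise is good in all slots, there are numbers $\Delta_{i,t}$, not depending on the $\eta_{j,c}$, such that $y_i$ moves by at most $\Delta_{i,t}$ in $\ell_\infty$ at slot $t$ and $\sum_{i,t}\Delta_{i,t}\le\rho^{O(1)}F$.*

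Lemmas 1 and 2 are proven in Appendix C.

### B. Rounding tables

The difficulty in rounding comes from states of small probability. They cannot be discarded: rules along a chain may force the pattern $0\cdots0{*}1\cdots1$, in which $*$ is rare at every unit but must occur somewhere. They also cannot be consulted routinely, since their scores fluctuate too quickly. We build tables that consult them only near the decision boundaries of a coarser table.

A *profile* on $V\in\{D,D^r\}$ is a monotone function $z:2^V\to\mathbb R$. It is *$\gamma$-regular* if $|z|\le7+\gamma$, $z(V)-z(\emptyset)\ge\frac14-\gamma$, and

$$z(A)-z(A\cap B)\le7\,\big(z(V)-z(B)\big)+\gamma\quad\text{for all }A,B. \tag{5}$$

A profile within $\epsilon$ of a $\gamma$-regular one in $\ell_\infty$ is $(\gamma+16\epsilon)$-regular.

A profile is *strict* with support $P\ne\emptyset$ if $z(A)=z(A\cap P)$ for all $A$ and $z$ is injective on subsets of $P$. A profile on $D^r$ has *projections* $z_h(A)=z(\{\xi:\xi_h\in A\})$, which inherit regularity and strictness.

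The *$j$-pattern* of a profile records how its values compare with one another, and which cell $[l\delta_j,(l+1)\delta_j)$, $l\in\mathbb Z$, contains each value.

Let $\Lambda=118\,r\,8^{q+r}$. For any $y:2^D\to\mathbb R$, let $\mathcal N_j(y,s)$ be the set of strict $\delta_{j-1}$-regular profiles $z$ on $D$ such that

$$\|z-y\|_\infty\le(\Lambda+s)\delta_j,\qquad y(D)-y(D\setminus\{a\})>(100-2s)\delta_j\ \text{ for all }a\in\operatorname{supp}z .$$

These are the strict profiles near $y$ that omit its rare states. Note that

$$\|y-y'\|_\infty\le s'\delta_j\ \Longrightarrow\ \mathcal N_j(y',s)\subseteq\mathcal N_j(y,s+s'). \tag{6}$$

**Theorem 3.** *There are maps $\tau_0,\dots,\tau_L$, where $\tau_j$ sends strict $\delta_j$-regular profiles on $D$ to $D$, such that:*

*(i) $\tau_j(z)$ depends only on the $j$-pattern of $z$;*

*(ii) $(\tau_j(z_1),\dots,\tau_j(z_r))\in\langle\operatorname{supp}z\rangle$ for every strict $\delta_j$-regular $z$ on $D^r$;*

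*(iii) for $1\le j\le L$, if $\tau_{j-1}$ equals $a$ throughout $\mathcal N_j(y,3)$, then $\tau_j$ equals $a$ throughout $\mathcal N_{j+1}(y,10)$.*

Theorem 3 is proven in Appendix D. The tables do not depend on the rules that arrive.

### C. The algorithm

Unit $i$ is *settled at level $j$ with value $a$* if $\tau_{j-1}$ equals $a$ throughout $\mathcal N_j(y_i,10)$. By Theorem 3(iii), it is then settled with the same value at all later levels.

**Lemma 3.** *Consider a slot with good noise, and let $1\le j\le L$.*

*(i) $\mathcal N_j(y_i,7)\ne\emptyset$ for every unit $i$. If a rule has $1-\nu(R)\le\delta_j$ and its units are all settled at level $j$, then their values satisfy it.*

*(ii) Over the choice of the $\eta_{j,c}$, a given unit fails to be settled at level $j$ with probability at most $Q\delta_j$, where $Q=\rho^{O(1)}$.*

A draw of all the random variables *works* in slot $t$ if its noise is good and every unit is settled at level $L$.

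**Algorithm 1. *Lazy Rule Provisioning, LRP.*** *Fix a sequence of independent draws. Stay at $x_0$ as long as $\sum_{s\le t}g_s(x_0)\le1$. In every later slot, solve (2), update the stored bounds and vectors, and take the first draw that works. Put each unit in the state at which it is settled.*

The relaxation and the stored quantities are also maintained during the initial wait.

**Theorem 4.** *If an NU operation preserves $\mathcal R$, then on $\mathcal R$-instances LRP never violates a hard rule and is $\exp(O(\sqrt{\log N\log\log N}))$-competitive, where $N=\max\{n,T,O(1)\}$.*

Lemma 3 and Theorem 4 are proven in Appendix E. Together with Theorem 1 they give the classification.

**Corollary 1.** *Fix a finite state set, a rule family $\mathcal R$, a bound on the arity of soft rules, and $c\ge1$. On $\mathcal R$-instances with $T\le n^c$, the optimal randomized competitive ratio is $n^{o(1)}$ if some NU operation preserves $\mathcal R$, and $\Omega(\sqrt{n/\log n})$ otherwise.*

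## VI. Related work

For one server type, the ratio 3 of [1] was improved to 2 [4], and the integer problem was settled in [5]. For several types with load-sharing costs, [6] gives ratios linear in the number of types. General convex costs admit a ratio linear in the dimension [7], [8], and this is optimal in every norm [9].

The closest online results concern particular kinds of rules. Regularization gives logarithmic ratios for covering constraints [10], and for fractional packing and covering constraints when a small violation is allowed [11]. Recoloring under changing exclusion rules is studied in [12], [13]. Fluschnik [14] studies the offline complexity of multistage 2-SAT, and Wang and Yoshida [15] classify Boolean constraints by stability. We know of no earlier classification by competitive ratio over arbitrary finite state sets.

The closest algebraic work is on robust satisfiability, an offline question. Barto and Kozik [16] round semidefinite solutions to what they call Prague instances, and Dalmau et al. [17] obtain a polynomial loss for NU families. For a rule violated with probability $\epsilon$ in the relaxation, our application needs a loss that is linear in $\epsilon$, up to a factor $N^{o(1)}$. This is the purpose of the nested tables.

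Several of our tools are borrowed. Lemma 6 adapts the absorption argument of [16], [18]. The use of Ramsey's theorem to make a solution depend only on order follows [19]. Controlling many pairwise correlations by matrix entropy is in the spirit of [20]. Lemma 4 is the Rademacher–Menshov dyadic argument, the $\ell_1$ contraction is that of Crandall and Tartar [21], and the periodic noise resembles random features [22]. Deriving bounds from the history and changing them only when forced is the idea of LCP [1].

## VII. Summary and concluding remarks

Over polynomial horizons, near-unanimity separates the rule families with competitive ratio $n^{o(1)}$ from those with ratio at least $n^{1/2-o(1)}$, for every finite set of states.

We have not shown that the upper bound is tight or that its dependence on $T$ is necessary. Switching costs that vary widely between units are not covered. The tables are very large, and we make no claim that LRP is practical. Whether every NU family admits a polylogarithmic ratio remains open.

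## Appendix A: Analysis of rules without near-unanimity

The operations that preserve $\mathcal R$ form an idempotent algebra on $D$, and every nonempty relation that they preserve belongs to $\mathcal R$ [23]. We use three published facts about a finite idempotent algebra.

1. If it has no cube term, there are subuniverses $\emptyset\ne C\subsetneq B$ such that $B^l\setminus(B\setminus C)^l$ is preserved for every $l$ [24].
2. If it has a cube term, its variety is congruence modular. If the variety is also congruence distributive, there is an NU term [25].
3. If its variety is not congruence meet-semidistributive, some quotient of a subalgebra is a reduct of a nontrivial finite module [26], [27].

A modular meet-semidistributive lattice is distributive. So if there is no NU operation, the conclusion of fact 1 or of fact 3 holds.

*Proof of Theorem 1:* In each case we give a random instance and bound the expected cost of any deterministic algorithm. This suffices by Yao's principle.

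*Covering rules.* Suppose the conclusion of fact 1 holds. Restrict units to $B$, and call a unit *active* if its state is in $C$. Every upward-closed condition on the set of active units is then a conjunction of rules in $\mathcal R$.

For an integer $l$, put $p=2^{10}l$ and $K=\lceil l\log_2p\rceil$. Take the largest $l$ with $Kp\le n$, so that $l=\Theta(\sqrt{n/\log n})$. Use the units $[K]\times[p]$. To each message in $[p]^l$ assign an independent random *word*, consisting of one uniform unit from each of the $K$ rows.

A fixed set $U$ of $Kl$ units meets a random word in $2^{-10}K$ units on average. By the Chernoff bound, it contains at least half of the word with probability at most $(e2^{-9})^{K/2}\le2^{-3K}$. There are at most $2^{12Kl}$ such sets and at most $2^K$ messages. Since $2^{12Kl}(2^K2^{-3K})^{7l}<1$, we can fix the words so that every set of at most $Kl$ units half-contains the words of fewer than $7l$ messages.

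A phase begins by fixing all these units to a state in $B\setminus C$ and drawing a uniform message. In its $t$-th round, for $t\le l$, the rule is that the active set must contain the word of some message with the correct first $t$ symbols.

Let $U$ be the set of units activated in the phase before round $t$. If $|U|>Kl$, the algorithm has already paid $Kl$. Otherwise, with probability at least $1-7l/p>1/2$, no half-contained word has the correct $t$-th symbol, and the algorithm activates at least $K/2$ new units. So a phase costs it at least $Kl/4$ in expectation.

Run $p$ phases, which take $p(l+1)\le n$ slots. The offline solution activates only the true word in each phase, so $OPT\le3Kp$. The ratio is at least $l/12$.

*Linear rules.* Suppose the conclusion of fact 3 holds. Then some $B\subseteq D$ maps onto a nontrivial finite abelian group, and the preimage of the solution set of any consistent linear system with integer coefficients belongs to $\mathcal R$. This is because idempotent module operations preserve such solution sets.

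Choose a prime $p$ for which the subgroup $G=\{g:pg=0\}$ is nontrivial. Take a systematic linear code over $\mathbb F_p$ of length $n$ whose dimension and distance are $\Omega(n)$, and use the same equations over $G$. Draw a uniform codeword. In slot $t$, require the image of the configuration to be a codeword with the correct first $t$ message symbols.

In each of $\Omega(n)$ slots, the algorithm's previous codeword has the wrong new symbol with probability at least $1/2$, and it then moves $\Omega(n)$ units. Since $OPT\le n$, the ratio is $\Omega(n)$. ∎

## Appendix B: Analysis of the offline relaxation

*Proof of Theorem 2:* Let $Z$ be the Gram matrix of $o,v^1,\dots,v^J$. Let $\mathcal A_t(Z)$ be the minimum of the first three terms of (2) given $Z$. It is convex. The regularizer $\mathcal H=\Phi+\sum_j\Psi_j$ is convex and differentiable, because the maximizer in each $\Psi_j$ is unique.

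By the triangle inequality, deleting the frames after slot $s$ does not increase the switching terms. Hence $\mathcal A_t\ge\mathcal A_s$ for $s<t$, and $F_t-F_{t-1}\ge\hat g_t$. The first-order optimality condition at slot $s$ gives

$$F_t-F_s\ \ge\ \mathcal H(Z_t)-\mathcal H(Z_s)-\langle\nabla\mathcal H(Z_s),Z_t-Z_s\rangle. \tag{7}$$

The right side is the sum of the Bregman divergences of $\Phi$ and the $\Psi_j$, each of which is nonnegative.

*Part (i).* Use the frames of an optimal schedule for $p_1,\dots,p_T$, and the minimizer of slot 0 for $v^1,\dots,v^J$. Since $d(p_T,v^1)\le d(p_T,p_0)+d(p_0,v^1)$, this gives $F_T\le F_0+O(\kappa J)\cdot OPT$. Both $\kappa$ and $J$ are $O(\log N)$.

*Part (ii).* Fix $e$ and let $s_h=d(v^h_e,v^{h+1}_e)$. For $1\le h\le J-1$, replace $v^h_e$ by $v^{h-1}_e$. This is feasible, and it lowers the third term of (2) by at least $\kappa s_{h-1}$.

We have $\Phi=\operatorname{Tr}\theta(\sum ww^\top)$, where the sum is over the pieces $w$, and $0\le\theta'\le\kappa_0$ on the possible eigenvalues. So deleting a piece does not increase $\Phi$, and adding a piece $w$ increases it by at most $\kappa_0\|w\|^2$. The replacement therefore raises $\Phi$ by at most $4\kappa_0(s_{h-1}+s_h)$.

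If $h=1$, it also changes one row and one column of the coefficients in each $\Psi_j$ by at most $1.5s_0$. This raises $\sum_j\Psi_j$ by at most $3Ls_0$. Optimality now gives $s_{h-1}\le s_h/2$. Thus $s_0\le2^{1-J}\le\delta_L/4$.

*Part (iii).* Let $u_e$ be the sum of the $J$ columns of $(X+\varsigma I)^{1/2}$ that belong to $e$. The pieces of $e$ sum to $v^1_e$, which gives the distance formula.

Expand the Bregman divergence of $\Phi$ in the eigenbases of the two matrices, and use $y\ln(y/x)-y+x\ge(\sqrt y-\sqrt x)^2$. The divergence is then at least
$$\|(X_t+\varsigma I)^{1/2}-(X_s+\varsigma I)^{1/2}\|_F^2 .$$
The claim follows from (7) and Cauchy–Schwarz.

*Part (iv).* Write $W=W_j$ and $\omega=\omega_j$. Let $a(e,e')$ be the absolute change in $\min\{d(e,e'),3W\}$ between slots $s$ and $t$. The map $x\mapsto\min\{x^2/4-\delta_L/2,\,3W\}$ is $O(\sqrt W)$-Lipschitz. By (iii), the sum of $a^2$ over disjoint pairs is therefore $O(WJ)(F_t-F_s)$.

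Let $\sigma(e,e')$ be the absolute change in $m(e)-m(e')$, truncated at $W$. It satisfies the triangle inequality. Recall that $|m(e)-m(e')|\le d(e,e')$. If $d_s(e,e')>2W$, then $\varphi$ changes by at most $a$. Otherwise it changes by at most $2a+\sigma$. It remains to bound the sum of $\sigma^2$ over disjoint pairs with $d_s\le2W$.

Let $P$ be the maximizer in $\Psi_j$ at slot $s$, and put $c_{ee'}=h_j(m_s(e)-m_s(e'))-d_s(e,e')$. Then $P$ is symmetric, and $P_{ee'}$ is $\exp(c_{ee'}/W)$ times a row factor and a column factor. This has two consequences.

First, $c_{ee}=0$ and $c_{ee'}\le-d_s(e,e')/2$, so
$$P_{ee'}^2=P_{ee}P_{e'e'}\exp(2c_{ee'}/W)\le\exp(-d_s(e,e')/W).$$
Hence at least half the mass of row $e$ lies within distance $\omega-2W$ of $e$.

Second, if $d_s(e,e')\le2W$, then rows $e$ and $e'$ of $c$ differ entrywise by at most $3W$. The corresponding rows of $P$ thus agree within a factor $\exp(6)$.

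For such a pair, average $\sigma(e,e')^2\le2\sigma(e,e'')^2+2\sigma(e',e'')^2$ over the events $e''$ within distance $\omega-2W$ of $e$, with weights $P_{ee''}$. Summing over disjoint pairs gives

$$\sum\sigma(e,e')^2\le O(1)\sum_{d_s(e,e'')\le\omega}P_{ee''}\,\sigma(e,e'')^2 .$$

The Bregman divergence of $\Psi_j$ is at least the $P$-weighted sum of those of $h_j$, and $h_j''=\Omega(1/\omega)$ on $[-2\omega,2\omega]$. By (7), the right side is $O(\omega)(F_t-F_s)$. Finally, $\omega=O(W\log N)$. ∎

## Appendix C: Analysis of the lazy scores

We begin with the counting argument. A *record* consists of one or two events, an interval $[s,t]$ of slots, and a vector-valued function $\phi$ of the slot.

**Lemma 4.** *Suppose that records sharing an event have intervals with disjoint interiors. Suppose also that, for all $s'<t'$ and any records with pairwise disjoint events, $\sum\|\phi(t')-\phi(s')\|^2\le K(F_{t'}-F_{s'})$. Then the sum over all records of $\|\phi(t)-\phi(s)\|^2$ is $O(KF\log^2N)$.*

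*Proof:* Split each interval into $O(\log N)$ dyadic intervals and apply Cauchy–Schwarz. The records that use a given dyadic interval have disjoint events. The increments of $F_t$ over the dyadic intervals of one length sum to at most $F$, and there are $O(\log N)$ lengths. ∎

We also use two standard facts. First, $\lambda_C$ satisfies the triangle inequality. So if $y$ is $(C,\eta)$-smooth on a nonempty set $U\subseteq E$, then

$$e\mapsto\eta/2+\min_{e'\in U}\big(y(e')+\lambda_C(e,e')\big) \tag{8}$$

is $(C,0)$-smooth on $E$ and is within $\eta/2$ of $y$ on $U$.

Second, projection onto a nonempty set defined by difference bounds is nonexpansive in $\ell_1$ and $\ell_\infty$. Indeed, the set is closed under coordinatewise maxima and minima, so the projection is order preserving. It also commutes with adding constants and preserves the sum of the coordinates. Both bounds follow [21].

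*Proof of Lemma 1:* By (8), $y$ is within $1.5\delta_{j-1}$ of a $((2j-2)b,0)$-smooth function $y^*$. By (3), $\Pi_j$ fixes $y^*$. So $\Pi_jy$ is within $1.5\delta_{j-1}$ of $y^*$, and within $3\delta_{j-1}$ of $y$. Smoothness holds for pairs with $d_t\le R_j$ by (3). For the other pairs it follows from closeness to $y^*$, since $bR_j=3\delta_{j-1}$.

Next we count refreshes. If a pair violates (3), then $\varphi_j$ has changed by at least $\delta_j/3$, in one of the two orders, since the pair's bounds were last set. To see this, suppose both changes are smaller.

- If the bounds are finite, both values of $\varphi_j$ were at most $9R_j$ and are still untruncated. Then $d$ has changed by less than $\delta_j/6$, and $m(e)-m(e')$ by less than $\delta_j/3$. So $\lambda$ has changed by less than $\delta_j/2$.
- If the bounds are infinite, both values exceeded $3R_j$. Their sum is now at most $4d_t$, so $d_t>R_j$.

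In neither case is (3) violated. Make each violation a record, with the interval since the bounds were last set. Lemma 4 and Theorem 2(iv) show that there are at most $\rho^{O(1)}F/\delta_j$ refreshes.

Now let $S$ be the set of events refreshed in slot $t$, and let $U=E\setminus S$. The bounds within $U$ are the same in slots $t-1$ and $t$. Let $\Pi^U$ be projection onto these bounds in $\mathbb R^U$. We claim that, in either slot,

$$\big\|(\Pi_jy)|_U-\Pi^U(y|_U)\big\|_1\le3.5\,\delta_{j-1}|S|. \tag{9}$$

Assume $U\ne\emptyset$. By the first paragraph, applied on $U$, the function $z=\Pi^U(y|_U)$ is $((2j-1)b,2\delta_j)$-smooth and within $1.5\delta_{j-1}$ of $y^*$. Apply (8) to $z$, and clip the result between $y^*-2\delta_{j-1}$ and $y^*+2\delta_{j-1}$. This gives a $((2j-1)b,0)$-smooth function that is within $\delta_j$ of $z$ on $U$.

Use this function to extend $z$ to $S$. The extension $\tilde z$ satisfies all the stored bounds, because $\ell\ge\lambda+\delta_j$. Hence $\tilde z$ is the projection of the vector that equals $y$ on $U$ and $\tilde z$ on $S$. That vector is within $3.5\delta_{j-1}|S|$ of $y$ in $\ell_1$, which proves (9).

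Apply (9) in both slots, use the nonexpansiveness of $\Pi^U$, and use $\|\Pi_jy-y\|_\infty\le3\delta_{j-1}$ on $S$. The output moves by at most $13\delta_{j-1}|S|$ more than the input. Summing over slots completes the proof. ∎

*Proof of Lemma 2:* The vectors $\tilde u^j_e$ are deterministic, and Theorem 2(iii) gives
$$2\sqrt{d_t}-2\sqrt{\delta_j}\le\|\tilde u^j_e-\tilde u^j_{e'}\|\le2\sqrt{d_t}+4\sqrt{\delta_j}.$$

Except with probability $2N^{-12}$, the inner product of $G_{j,c}$ with this difference is at most $5\sqrt{\ln N}$ times its norm, in absolute value. In that case

$$|\zeta^{j,c}(e)-\zeta^{j,c}(e')|\le5\sqrt{\ln N/\rho}\;(d_t+5\delta_j)\le b\,d_t+\delta_j .$$

If $d_t\ge\delta_{j-3}/2$, the two arguments of $\chi$ differ by a Gaussian of variance at least 1. Modulo 1 they then have joint density at least $1/2$. So the two values of $\chi$ differ by at least $1/10$ with probability at least $0.3$. All $M$ trials fail with probability at most $N^{-10}$. A union bound over slots, levels, pairs and trials proves the first claim.

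The zero vector is $(0,3)$-smooth. With good noise, Lemma 1 therefore applies at every stage of the definitions of $\bar y$ and $\bar y+\psi^{j,c}$, and both are $(3/4,3\delta_L)$-smooth. So is $y$, which is a convex combination of them plus a constant.

The projections after level $j$ move a vector by at most $4\delta_j$ in total. This gives $\|\bar y\|_\infty\le4$ and $\|\psi^{j,c}-\zeta^{j,c}\|_\infty\le8\delta_j$. Nonexpansiveness gives $\|\psi^{j,c}\|_\infty\le\delta_{j-1}/2$, and hence $\|y\|_\infty\le6$.

By Lemma 4 and Theorem 2(iii), the vectors $\tilde u^j_e$ are updated at most $\rho^{O(1)}F/\delta_j$ times. Each update changes one coordinate of $\zeta^{j,c}$ by at most $\delta_{j-1}/2$. By Lemma 1, $\bar y$ and every $\psi^{j,c}$ thus have total $\ell_1$ movement at most $\rho^{O(1)}F$. Let $\Delta_{i,t}$ be the sum of their movements at slot $t$ on the events of unit $i$. ∎

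## Appendix D: Construction of the rounding tables

A *network* is a finite bipartite multigraph with the following labels.

- Each *unit node* $v$ carries a profile $y_v$ on $D$, and each *tuple node* carries a profile on $D^r$.
- Each node has a nonempty set $P_v$ with $y_v(A)=y_v(A\cap P_v)$.
- Each edge carries a coordinate $h$. The profile and the set at its unit node are the $h$-th projections of those at its tuple node.

A network is *strict* if each $y_v$ is strict with support $P_v$. A *realization in* a family of sets $(B_v)$ chooses $\xi_v\in B_v$ so that, along each edge, the unit value is the indicated coordinate of the tuple value.

To *pass* a set across an edge is to take its image or preimage, within the set at the other end. Passing never decreases the profile value. Also, the value of the full set is the same at both ends.

The first lemma removes rare states from a few nodes of a tree. Its error does not grow with the size of the tree.

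**Lemma 5.** *Let $j\geq1$. Consider a tree network with $17\delta_j$-regular profiles and at most $r$ marked unit nodes. The same tree, with the same edge labels, carries a strict network of $\delta_{j-1}$-regular profiles $z_v$ such that $\operatorname{supp}z_v\subseteq P_v$ at every node and $z_v\in\mathcal N_j(y_v,0)$ at every marked node.*

*Proof:* Put $\gamma=17\delta_j$, and define the *deficit* of a set $B$ at $v$ as $y_v(P_v)-y_v(B)+\gamma$. By (5), intersecting a set with $B$ lowers its profile value by at most 7 times the deficit of $B$. In particular, the deficit of an intersection of two sets is at most 8 times the larger of their deficits.

At each marked node let
$$H_v=\{a:y_v(D)-y_v(D\setminus\{a\})>100\delta_j\}.$$
This is an intersection of at most $q$ sets of deficit at most $117\delta_j$, so its deficit is at most $117\cdot8^q\delta_j$. Let $\Omega$ be the set of realizations in $(P_v)$ that lie in $H_v$ at every marked node.

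We claim that, for any nodes $u,v$ and sets $A,B$,

$$\text{if } \xi_u\in A \text{ implies } \xi_v\in B \text{ on }\Omega,\quad\text{then}\quad y_u(A)\le y_v(B)+(\Lambda-1)\delta_j. \tag{10}$$

Root the tree at $v$. Working upward, compute at each node the values that extend to its subtree subject to the conditions $H$ and the condition $A$. A subtree containing no condition imposes no restriction. So the set at the root arises from $A$ and at most $r$ sets $H$ by passing across edges and by at most $r$ binary intersections.

Sets formed without $A$ have deficit at most $8^{r-1}\cdot117\cdot8^q\delta_j$. On its way to the root, $A$ is intersected with at most $r$ of them. Its value therefore drops by at most $117\,r\,8^{q+r}\delta_j\le(\Lambda-1)\delta_j$. The set at the root is contained in $B$, which proves (10).

Taking $u=v$, $A=P_v$ and $B=\emptyset$ in (10) shows that $\Omega\ne\emptyset$. For $\Omega'\subseteq\Omega$ define

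$$Y(\Omega')=\max\big\{y_u(A):\ \{\xi\in\Omega:\xi_u\in A\}\subseteq\Omega'\big\}+\epsilon(\Omega').$$

Here $\epsilon$ is a positive measure on $\Omega$ of total mass at most $\delta_j$, chosen generically so that $Y$ is injective. Put $z_v(B)=Y(\{\xi\in\Omega:\xi_v\in B\})$.

These profiles form a strict network whose supports are the projections of $\Omega$. By (10), $y_v\le z_v\le y_v+\Lambda\delta_j$. So $z_v$ is $(17+16\Lambda)\delta_j$-regular, and $(17+16\Lambda)\delta_j\le\delta_{j-1}$. At marked nodes its support lies in $H_v$. ∎

The second lemma is where near-unanimity is used. An *unfolding* of a network is a finite tree with a label-preserving homomorphism to the network. Some unit nodes may be *pinned* to states, and an unfolding inherits these pins.

**Lemma 6.** *Consider a strict network with pins. Suppose that in every unfolding, any $k$ or fewer pins are respected by some realization in $(\langle P_v\rangle)$. Then the network itself has a realization in $(\langle P_v\rangle)$ that respects all pins.*

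*Proof:* Put $A_v=\langle P_v\rangle$. Call a family of nonempty $f$-closed sets $(B_v)$ *consistent* if, along each edge, the tuple set projects onto the unit set. The family $(A_v)$ is consistent. Say that $B'\subseteq B$ *absorbs* $B$ if $f$ returns an element of $B'$ whenever all its arguments are in $B$ and at least $k$ are in $B'$. Singletons absorb.

Let $p$ be a closed walk at $v$. Consider the graph on the pairs $(u,a)$ with $a\in B_u$, in which compatible values are joined along the edges used by $p$. Call a consistent family *recurrent* if, for every such $p$, any two connected values at $v$ are the first and last values of a realization in $(B_u)$ of some power of $p$. Here the walk is unfolded into a path.

*Step 1: $(A_v)$ is recurrent.* First work in the sets $P_u$. Start with a single value at any position of $p$, and keep passing the resulting set along $p$. Its profile value never decreases, so it is eventually constant. By strictness, the set from then on depends only on the current node. Call it $X(u)$.

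For any edge of $p$, the preimage of the set at the unit node has the same profile value as the set at the tuple node. By strictness, the two are equal. So the sets $X(u)$ form exactly the connected component of the starting value. Thus, after any sufficiently large number of steps, the starting value reaches every value of its component at the current position.

Now take an edge of $p$, with tuple node $u$, unit node $u'$ and coordinate $h$, and let $a\in A_u$. Write $a$ as a term in $f$ applied to elements of $P_u$. Each of these elements is connected to its own $h$-th coordinate. Apply the term to realizations of a common large length. This shows that, following $p$, the value $a$ at any occurrence of $u$ reaches $a_h$ at any occurrence of $u'$, and conversely. Concatenating such realizations proves recurrence.

*Step 2: If $(B_v)$ is recurrent, $(B'_v)$ is consistent and each $B'_v$ absorbs $B_v$, then $(B'_v)$ is recurrent.* Let $a,b\in B'_v$ be connected. Repeating $p$ within $(B'_u)$, we can go from $a$ to some $a'$ that lies on a cycle, and from some $b'$ that lies on a cycle to $b$. Choose a power of $p$ that returns both $a'$ and $b'$ to themselves within $(B'_u)$. Some power $p'$ of it leads from $a'$ to $b'$ within $(B_u)$.

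Form $k+1$ realizations of $(p')^{k+1}$. The $h$-th one loops at $a'$ before block $h$, crosses to $b'$ in block $h$, and loops at $b'$ afterwards. At each position at most one of them is outside $(B'_u)$. Applying $f$ gives a realization from $a'$ to $b'$ within $(B'_u)$, as required.

*Step 3: Imposing the pins.* Every unfolding has a realization that respects all its pins. This follows by induction on the number of pins imposed: given more than $k$, omit each of $k+1$ of them in turn and apply $f$.

Let $B_v$ be the set of values at $v$ that extend to such a realization in every unfolding rooted at $v$. Gluing finitely many unfoldings at their roots shows that a single unfolding attains $B_v$, so it is nonempty. Joining two such unfoldings by an edge shows that $(B_v)$ is consistent.

Every value in $A_v$ extends to a realization of the unfolding that ignores the pins. Applying $f$ to it and to $k$ realizations that respect the pins gives one that respects them. So $B_v$ absorbs $A_v$. By Steps 1 and 2, $(B_v)$ is recurrent. At pinned nodes it contains only the pinned value.

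*Step 4: Shrinking to singletons.* Let $(B_v)$ be recurrent, with some $|B_v|>1$. Consider the pairs $(v,X)$ in which $X$ is a nonempty proper subset of $B_v$ that absorbs $B_v$. Such pairs exist. Passing $X$ across an edge gives an absorbing set. If that set is proper, draw an arrow to the new pair. Let $\mathcal C$ be a strongly connected class with no outgoing arrows.

Suppose that $(v,X)$ and $(v,X')$ both lie in $\mathcal C$. There is then a closed walk $p$ that passes $X$ to $X'$ and back to $X$. Each element of $X'$ is connected to an element of $X$. By recurrence it is reached from $X$ by a power of $p$, so it lies in $X$. By symmetry, $X=X'$.

Put $B'_v=X$ if $(v,X)\in\mathcal C$, and $B'_v=B_v$ at the remaining nodes. Passing $B'_v$ to a neighbor $u$ gives either $B'_u$ or all of $B_u$. This holds in both directions, so $(B'_v)$ is consistent. By Step 2 it is recurrent. Repeating this step ends with a consistent family of singletons, which is the required realization. ∎

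*Proof of Theorem 3:* We construct $\tau_j$ by induction on $j$. Call a strict profile *admissible* if it has the $j$-pattern of a strict $\delta_j$-regular profile. Admissible profiles are $17\delta_j$-regular, their projections are admissible, and their values lie in finitely many cells.

Choose a large finite set of points in each of these cells. Form the strict network of all admissible profiles on $D$ and $D^r$ that take values in these points, joining each tuple node to its $r$ projections.

For $j=0$ there are no pins. For $j\ge1$, let $\lfloor z\rfloor$ be $z$ rounded down to multiples of $\delta_j$. Pin a unit node $z$ to $a$ if $\tau_{j-1}$ equals $a$ throughout $\mathcal N_j(\lfloor z\rfloor,1)$. By (6), this set contains $\mathcal N_j(z,0)$, which is nonempty by Lemma 5 applied to a single node. So the pin is unique, and it depends only on the $j$-pattern of $z$.

Given an unfolding and at most $k\le r$ of its pins, apply Lemma 5 with those nodes marked. Give each unit node the value $\tau_{j-1}(z_v)$. Give each tuple node the tuple of values of $\tau_{j-1}$ on the projections of $z_v$. By property (ii) of $\tau_{j-1}$, this is a realization in $(\langle P_v\rangle)$, and it respects the marked pins. Lemma 6 therefore gives a realization of the whole network that respects all pins.

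A profile with a given pattern is determined by a subset of prescribed size in each cell. Apply the product Ramsey theorem to each pattern in turn. If the point sets were large enough, we can keep $2^{q^r}$ points in each cell so that, on unit nodes using only these points, the realization depends only on the pattern. Let $\tau_j$ be this function of the pattern, so that (i) holds. Every admissible pattern on $D^r$ occurs on the retained points, which gives (ii).

For (iii), let $z\in\mathcal N_{j+1}(y,10)$. Then $z$ is admissible and $\|z-y\|_\infty\le\delta_j$. So $\mathcal N_j(\lfloor z\rfloor,1)\subseteq\mathcal N_j(y,3)$ by (6), and the pattern of $z$ is pinned to $a$. ∎

## Appendix E: Analysis of LRP

*Proof of Lemma 3:* By Lemma 2 and Theorem 2(ii), $y$ is $(3/4,4\delta_L)$-smooth with respect to the frame $p_t$.

*Part (i).* Let the rule have units $i_1,\dots,i_r$, and let $\nu'$ be $\nu$ conditioned on $R$. Probabilities change by at most $\delta_j$. So, on the events of these units, $y$ is $(3/4,7\delta_j)$-smooth with respect to $\nu'$. For $X\subseteq D^r$ put

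$$Y(X)=\min_{h,A}\Big[y_{i_h}(A)+\nu'(X)-\nu'(\xi_h\in A)+\tfrac34\,\nu'\big(X\,\triangle\,\{\xi_h\in A\}\big)\Big].$$

Each projection $Y_h$ is within $7\delta_j$ of $y_{i_h}$. For $X\subseteq X'$,
$$\tfrac14\nu'(X'\setminus X)\le Y(X')-Y(X)\le\tfrac74\nu'(X'\setminus X).$$
Thus $Y$ is a $0$-regular profile that depends only on intersections with $\operatorname{supp}\nu'\subseteq R$.

Apply Lemma 5 to the star formed by $Y$ and its $r$ projections, with all leaves marked. We obtain a strict $\delta_{j-1}$-regular profile $z$ supported in $R$, with
$$z_h\in\mathcal N_j(Y_h,0)\subseteq\mathcal N_j(y_{i_h},7).$$
If the units are settled, their values are $\tau_{j-1}(z_1),\dots,\tau_{j-1}(z_r)$. This tuple lies in $\langle R\rangle=R$ by Theorem 3(ii). Applying the construction to the trivial rules shows that every $\mathcal N_j(y_i,7)$ is nonempty.

*Part (ii).* The frame $p_t$ gives unit $i$ a distribution on $D$. Call a level $l$ *ambiguous* if some state has probability strictly between $\delta_l$ and $\delta_{l-3}$. At most $3q$ levels are ambiguous.

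Let $l$ be any other level, and let $H$ be the set of states with probability at least $\delta_{l-3}$. Let $y'$ be the sum (4) truncated after level $l$. By Lemma 2, $\|y-y'\|_\infty\le2\delta_l$. Call level $l$ *clean* if the numbers $y'(i,A)$ for $A\subseteq H$ are more than $(2\Lambda+24)\delta_l$ from one another and from all multiples of $\delta_{l-1}$.

A clean level settles the unit. Indeed, for $a\notin H$, smoothness gives $y_i(D)-y_i(D\setminus\{a\})\le6\delta_l$. So every $z\in\mathcal N_l(y_i,10)$ is supported in $H$. Each such $z$ is also within $(\Lambda+12)\delta_l$ of $y'(i,\cdot)$. They therefore all have the same $(l-1)$-pattern, and Theorem 3(i) applies.

Now condition on the variables $\eta$ of earlier levels. Because of $\eta_{l,0}$, each $y'(i,A)$ is uniform modulo $\delta_{l-1}$. Distinct sets $A,B\subseteq H$ have $d_t((i,A),(i,B))\ge\delta_{l-3}/2$. Since the noise is good, some $\psi^{l,c}$ differs on these two events by at least $\delta_{l-1}/10-16\delta_l\ge\delta_{l-1}/20$. Hence $y'(i,A)-y'(i,B)$ has density at most $20LM/\delta_{l-1}$.

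So level $l$ fails to be clean with conditional probability at most $CLM/\rho$, for a constant $C\geq 1$. Cleanness of a level depends only on the variables of that level and earlier ones. The probability that none of the first $j$ levels is clean is thus at most

$$(CLM/\rho)^{j-3q}\le\rho^{3q}(CLM)^L\,\delta_j .$$

Since $L\ln(CLM)=O(\ln\rho)$, we may take $Q=\rho^{3q}(CLM)^L$. ∎

*Proof of Theorem 4:* First ignore the initial wait. By Lemmas 2 and 3(ii), a draw fails to work in a given slot with probability at most $N^{-4}+nQ\delta_L\le N^{-3}$. So some draw works almost surely. In slot 0, Lemma 3(i) applied to the rules $x_i=x_{0,i}$ shows that any working draw returns $x_0$.

*Operating cost.* Consider a rule, and let $\epsilon=1-\nu(R)$.

- If $\epsilon\le\delta_L$, every working draw satisfies the rule, by Lemma 3(i). This covers all hard rules.
- If $\delta_{j+1}<\epsilon\le\delta_j$ with $1\le j<L$, a working draw violates it only if one of its units is not settled at level $j$. For the first working draw, this has probability at most $2rQ\delta_j\le2rQ\rho\epsilon$.
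- If $\epsilon>\delta_1$, the probability of a violation is trivially at most $\rho\epsilon$.

The expected operating cost is therefore at most $\rho^{O(1)}\sum_t\hat g_t\le\rho^{O(1)}F$.

*Switching cost.* Consider the first draw. Transitions at which it fails to work in either slot contribute at most $2nTN^{-3}$ in expectation. The event that its noise is not good in all slots contributes at most $nTN^{-4}$. Together these are at most 1.

Now fix noise that is good in all slots, and suppose the draw works in slots $t-1$ and $t$. Suppose also that $\Delta_{i,t}\le\delta_j$ and that unit $i$ is settled at level $j$ in slot $t-1$, with value $a$. By (6), $\tau_{j-1}$ equals $a$ throughout $\mathcal N_j(y_i,9)$ in slot $t$. So the unit keeps the value $a$. This follows from Theorem 3(iii) if $j<L$, and from the nonemptiness in Lemma 3(i) if $j=L$.

In particular, the unit does not move if $\Delta_{i,t}\le\delta_L$. Otherwise, since $\Delta_{i,t}$ does not depend on the $\eta_{j,c}$, Lemma 3(ii) and the same three ranges as above bound the probability of a move by $Q\rho\Delta_{i,t}$. By Lemma 2, the expected switching cost is at most $\rho^{O(1)}F+1$.

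By Theorem 2(i), the total expected cost is at most $\rho^{O(1)}\cdot OPT+1$.

Finally, restore the initial wait. If it never ends, staying at $x_0$ costs at most 1 and is optimal. If it ends, then $OPT\ge1$. The wait costs at most 1, and the move that ends it costs no more than the switching cost of the schedule analyzed above up to that slot. So the additive terms are absorbed, and the competitive ratio is $\rho^{O(1)}=\exp(O(\sqrt{\log N\log\log N}))$. ∎
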